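# ACTIVE INDICES OF GENERIC LINEAR AND BILINEAR EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the inequalities forming an equilibrium constraint can be active at one point, when the lower level is a possibly nonconvex quadratic program and the coefficients are generic. Let $n$ be the number of upper level variables. If these variables move only the linear term and the right-hand side of the lower level, at most $n+1$ inequalities are active. If, moreover, the lower level polyhedra are bounded, the feasible set is empty or everywhere $n$-dimensional. When the upper level variables also enter the matrices affinely, the bound $n+1$ for finite active sets survives exactly up to $n=5$. The largest finite number of active inequalities that occurs for an open set of problems is then $2^{\Theta(\sqrt n)}$, with no restriction on the size of the lower level. For lower levels over simplices we determine this number exactly: it is the $(n+1)$-st positive integer with at most two ones in its binary expansion. It is attained at strict local minimizers.

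**Keywords.** Equilibrium constraints, Minty variational inequalities, bilevel programs, nonconvex quadratic programming, genericity, Cayley–Bacharach relations.

## 1. Introduction

An equilibrium constraint is an infinite family of inequalities, and its local analysis starts from those that are active. We study their number for the *equilibrium constrained optimization problem* (ECOP) of Birbil, Bouza, Frenk and Still [3]. With $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ and $n,m\ge1$, the problem reads

$$
\min_z\ f(z)\quad\text{s.t.}\quad Az\le\alpha,\quad y\in K(x),\quad \phi(x,y,v)\ge0\ \ \forall v\in K(x). \tag{1.1}
$$

Here $f$ is linear, $A$ has $p$ rows, $B^2$ has $q$ rows, and

$$
K(x)=\{v: B^1x+B^2v\le\beta\},\qquad \phi(x,y,v)=(v-y)^T(C^1x+C^2y+C^3v+\gamma).
$$

We call the ECOP *linear* if all matrices are constant, and *bilinear* if $B^2,C^2,C^3$ may be affine functions of $x$. For fixed $(n,m,p,q)$, each class is a finite dimensional vector space. A subset is *generic* if it is open and its complement has measure zero. The choices $C^3=0$, $C^2=0$ and $C^2=(C^3)^T$ give Stampacchia variational inequalities, Minty variational inequalities and bilevel programs, respectively.

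The set of *active indices* at a feasible point $z$ is

$$S(z):=\{v\in K(x):\phi(x,y,v)=0\}.$$

It always contains $y$. The genericity analysis of linear ECOP in [3], which extends that of linear bilevel programs in [11], assumes that $C^3$ is positive semidefinite. Without this assumption, for instance for a Minty inequality with a nonmonotone operator, indices far from $y$ can be active. How large can $S(z)$ be for generic coefficients?

The smooth theory suggests the answer $n+1$. For bilevel programs with generic smooth data, each further global minimizer of the lower level costs one condition on $x$; see [5] and [8]. That argument perturbs the data near each minimizer separately, which is impossible within quadratic programs. Finite dimensional perturbations are used in [10] for a single program, and in [7] to obtain regularity at almost every $x$. Ties between minimizers occur at the exceptional $x$, about which such results give no information.

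We show that $n+1$ is correct for linear ECOP, for a reason specific to this class, and that it is far from correct for bilinear ECOP. Let $\kappa(0)<\kappa(1)<\cdots$ be the positive integers with at most two ones in their binary expansion:

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 15 | 21 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\kappa(n)$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 9 | 10 | 12 | 16 | 32 | 64 |

For generic bilinear ECOP in which $K(x)$ is a simplex, a finite set $S(z)$ has at most $\kappa(n)$ elements. This is sharp for a suitable $m$, and $\kappa(n)$ is of order $2^{\sqrt{2n}}$. For arbitrary polyhedra we obtain the same growth up to a constant factor in the exponent.

Section 2 collects facts on the lower level problem. Section 3 treats linear ECOP with arbitrary $C^3$. Section 4 gives the upper bounds for bilinear ECOP, and Section 5 constructs open sets of problems with $\kappa(n)$ active indices. The semialgebraic tools are stated in Appendix A, and the properties of $\kappa$ are proved in Appendix B.

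## 2. The Lower Level Problem

Let $\Theta$ be the space of all $\theta=(H,d,B,b)$ with $H$ a symmetric $m\times m$ matrix and $B$ a $q\times m$ matrix. Consider the quadratic program

$$\min_v\ h(v):=\tfrac12v^THv+d^Tv\quad\text{s.t.}\quad s(v):=b-Bv\ge0.$$

We write $K_\theta$ for its feasible set and $S_\theta$ for its set of global minimizers. Given an ECOP, put

$$H=C^3+(C^3)^T,\qquad L=C^2-(C^3)^T,\qquad \theta(z)=(H,\ C^1x+Ly+\gamma,\ B^2,\ \beta-B^1x),$$

where in the bilinear case the matrices are evaluated at $x$. Then $\phi(x,y,v)=h(v)-h(y)$. Hence $z$ is feasible if and only if $Az\le\alpha$ and $y\in S_{\theta(z)}$, and in that case $S(z)=S_{\theta(z)}$.

Every minimizer $v$ has a multiplier $\lambda\ge0$ with

$$Hv+d+B^T\lambda=0,\qquad \lambda_js_j(v)=0\quad(j=1,\dots,q). \tag{2.1}$$

It also has a *basic* multiplier, one whose support indexes linearly independent rows of $B$. A minimizer is *nondegenerate* if the active rows are independent, their multipliers are positive, and $H$ is positive definite on their null space.

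We use three spaces of polynomials in $(v,\lambda)$:

$$V=\operatorname{span}\{1,v_1,\dots,v_m\},\qquad U=V+\operatorname{span}\{\lambda_1,\dots,\lambda_q\},\qquad W=\operatorname{span}(V\cdot U).$$

For a direction $\delta=(\delta H,\delta d,\delta B,\delta b)\in\Theta$ define

$$g_\delta(v,\lambda):=\tfrac12v^T\delta H\,v+\delta d^Tv+\lambda^T(\delta B\,v-\delta b).$$

Up to additive constants, the $g_\delta$ are exactly the elements of $W$. Those with $\delta H=0$ and $\delta B=0$ are, up to constants, exactly the elements of $U$.

**Lemma 1.** *Along a $C^1$ curve $(\theta,v,\lambda)$ satisfying (2.1), the derivative of $h(v)$ equals $g_{\dot\theta}(v,\lambda)$.*

*Proof.* Differentiate $h(v)=h(v)-\lambda^Ts(v)$. The terms containing $\dot v$ cancel by (2.1). Also $\dot\lambda_js_j(v)=0$, because $\lambda_j$ vanishes locally wherever $s_j(v)\ne0$. The remaining terms form $g_{\dot\theta}$. □

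**Lemma 2.** *Let $S_\theta$ be finite, let $h^*$ be the optimal value, and let $v\in S_\theta$ have multiplier $\lambda$. For every $v'\in\mathbb R^m$,*

$$\lambda^Ts(v')=\nabla h(v)^T(v'-v)=v^THv'+d^T(v+v')-2h^*. \tag{2.2}$$

*This number is positive if $v'\in S_\theta\setminus\{v\}$. Moreover, no three points of $S_\theta$ are collinear.*

*Proof.* The identities follow from (2.1) and $v^THv=2h^*-2d^Tv$. For $v'\in S_\theta\setminus\{v\}$ we have

$$h(v+t(v'-v))-h^*=t(1-t)\,\lambda^Ts(v'),$$

since both sides are quadratic in $t$, vanish at $0$ and $1$, and have the same slope at $0$. The segment from $v$ to $v'$ is feasible and is not contained in $S_\theta$, so $\lambda^Ts(v')>0$. In particular, $h\ne h^*$ at all other points of the line. □

For $J\subseteq\{1,\dots,q\}$, let $B_J$ consist of the rows of $B$ in $J$. Suppose that

$$\begin{pmatrix}H&B_J^T\\ B_J&0\end{pmatrix} \tag{2.3}$$

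is nonsingular. Then the system $Hv+d+B^T\lambda=0$, $B_Jv=b_J$, $\lambda_j=0$ $(j\notin J)$ has a unique solution $\zeta_J(\theta)=(v_J,\lambda_J)$. It is rational in $\theta$ and linear in $(d,b)$. We put $h_J(\theta):=h(v_J)$. The next lemma is the usual local reduction.

**Lemma 3.** *Let $K_\theta$ be bounded, and let $S_\theta$ consist of nondegenerate minimizers with active sets $J_0,\dots,J_k$. For $\theta'$ near $\theta$, the set $S_{\theta'}$ consists of those $v_{J_i}(\theta')$ for which $h_{J_i}(\theta')$ is smallest.*

*Proof.* The points $v_{J_i}(\theta')$ remain feasible, and the sets $K_{\theta'}$ are uniformly bounded. So all minimizers for $\theta'$ are close to $S_\theta$. Near a nondegenerate minimizer with active set $J_i$, linear independence makes the multipliers close to the original ones, hence positive on $J_i$. The only candidate there is therefore $v_{J_i}(\theta')$. □

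## 3. The Generic Structure of Linear ECOP with Arbitrary $C^3$

In a linear ECOP the point $z$ moves only $(d,b)$. We show that for generic $(H,B)$, and for *every* $(d,b)$, ties and degeneracies impose independent conditions on $(d,b)$.

For $e\notin J$ put $\sigma_{J,e}(\theta):=(Bv_J-b)_e$. Let $\xi_{J,e}=(\hat v,\hat\lambda)$ be the solution of

$$H\hat v+B^T\hat\lambda=0,\qquad B_J\hat v=0,\qquad \hat\lambda_e=1,\qquad \hat\lambda_j=0\quad (j\notin J\cup\{e\}).$$

**Lemma 4.** *If (2.3) is nonsingular, then*

$$Dh_J(\theta)\,\delta=g_\delta(\zeta_J),\qquad D\sigma_{J,e}(\theta)\,\delta=\nabla g_\delta(\zeta_J)^T\xi_{J,e}.$$

*Proof.* The first formula is Lemma 1. Let $(\dot v,\dot\lambda)$ be the derivative of $\zeta_J$ in direction $\delta$. Then $H\dot v+B^T\dot\lambda=-\nabla_vg_\delta$. Since $\dot\lambda$ is supported in $J$, it follows that $\hat v^T\nabla_vg_\delta=\hat\lambda^TB\dot v$. Therefore

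$$\nabla g_\delta^T\xi_{J,e}=\sum_j\hat\lambda_j\big((B\dot v)_j+\partial g_\delta/\partial\lambda_j\big).$$

The bracket is the derivative of $(Bv_J-b)_j$, which is zero for $j\in J$. Only the term $j=e$ remains. □

A *pattern* is a list $\Pi=(J_i,E_i)_{i=0}^k$ of subsets of $\{1,\dots,q\}$ in which the $J_i$ are distinct, $|J_i|\le m$ and $E_i\cap J_i=\emptyset$. There are finitely many patterns. Let $F_\Pi(\theta)$ be the vector with components

$$h_{J_i}-h_{J_0}\quad(1\le i\le k),\qquad \sigma_{J_i,e}\quad(0\le i\le k,\ e\in E_i).$$

We say that $\theta$ *realizes* $\Pi$ if $F_\Pi(\theta)=0$ and the points $v_{J_i}(\theta)$ are distinct.

**Lemma 5.** *There is a generic set $\mathcal G$ of pairs $(H,B)$ on which all matrices (2.3) with $|J|\le m$ are nonsingular and the following holds. If $(H,B)\in\mathcal G$ and $(H,d,B,b)$ realizes a pattern $\Pi$, then the Jacobian of $F_\Pi$ with respect to $(d,b)$ has full row rank there.*

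*Proof.* The determinants of (2.3) are nonzero polynomials in $(H,B)$, and we discard their zeros. Fix $\Pi$. The pairs $(H,B)$ for which some $(d,b)$ realizes $\Pi$ with deficient rank form a semialgebraic set. By Theorem A.1 it suffices to show that this set has empty interior.

Suppose not. By Theorem A.2, such a $(d,b)$ can be chosen as a $C^1$ function of $(H,B)$ on an open set. Fix a point of that set, and write $\zeta_i=\zeta_{J_i}$ and $\xi_{ie}=\xi_{J_i,e}$. Consider functionals on polynomials of the form

$$\psi(g)=\sum_{i=0}^k\Big(\mu_i\,g(\zeta_i)+\sum_{e\in E_i}\mu_{ie}\,\nabla g(\zeta_i)^T\xi_{ie}\Big). \tag{3.1}$$

Let $\mathcal N$ be the space of those that vanish on $U$. By Lemma 4, the rank deficiency gives a member of $\mathcal N$ whose coefficients are not all zero. Here $\mu_0$ is chosen so that $\sum_i\mu_i=0$.

We claim that every $\psi\in\mathcal N$ vanishes on $W$. Since $\psi(1)=0$, the number $\psi(g_\delta)$ is a linear combination of the components of $DF_\Pi\,\delta$. The map $F_\Pi$ vanishes identically along our selection. So for arbitrary $(\delta H,\delta B)$ there is $(\delta d,\delta b)$ with $\psi(g_\delta)=0$. As $\psi(U)=0$, this says that

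$$\psi\big(\tfrac12v^T\delta H\,v+\lambda^T\delta B\,v\big)=0\qquad\text{for all }\delta H,\ \delta B,$$

which proves the claim.

For a polynomial $\chi(v)$, the functional $(\chi\psi)(g):=\psi(\chi g)$ is again of the form (3.1), by the product rule. If $\chi\in V$, then $\chi U\subseteq W$, so the claim gives $\chi\mathcal N\subseteq\mathcal N$. By iteration, this inclusion holds for every polynomial $\chi(v)$.

The points $v_{J_i}$ are distinct. Hence we can choose $\chi$ equal to $1$ at one of them, equal to $0$ at the others, and with zero gradient at all of them. It follows that each summand of a functional in $\mathcal N$ vanishes on $U$ by itself. Applying the $i$-th summand to $1$ gives $\mu_i=0$. Applying it to $\lambda_e$ with $e\in E_i$ then gives $\mu_{ie}=0$. So all coefficients are zero, a contradiction. □

Let $I(z)$ denote the set of active rows of $Az\le\alpha$.

**Theorem 1.** *Consider a linear ECOP with $(C^3+(C^3)^T,B^2)\in\mathcal G$ and arbitrary $A,B^1,C^1,C^2$. For generic $(\alpha,\beta,\gamma)$ the following holds.*

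1. *At every feasible $z$ the set $S(z)=\{v^0=y,v^1,\dots,v^k\}$ is finite. Choose a basic multiplier for each $v^i$, and let $E_i$ be the set of constraints that are active at $v^i$ and have multiplier zero. Then*
$$k+|I(z)|+\sum_{i=0}^k|E_i|\le n. \tag{3.2}$$
*In particular, $|S(z)|\le n+1$.*

*If in addition $B^2v\le0$ implies $v=0$, then also:*

2. *Near a feasible point at which all $E_i$ are empty, the feasible set is diffeomorphic to a neighbourhood of $0$ in $\mathbb R^{n-t}\times\mathbb R^t_+$, where $t=k+|I(z)|$.*
3. *The points at which the left side of (3.2) is zero are dense in the feasible set. Near each of them the feasible set coincides with an affine subspace of dimension $n$.*

*Proof.* For a pattern $\Pi$ and $I_0\subseteq\{1,\dots,p\}$, consider

$$\Psi(z;\alpha,\beta,\gamma)=\big(y-v_{J_0}(\theta(z)),\ F_\Pi(\theta(z)),\ (\alpha-Az)_{I_0}\big)$$

on the open set where the $v_{J_i}$ are distinct. We may use $(x,y,d,b,\alpha-Az)$ as linear coordinates for $(z,\alpha,\beta,\gamma)$. In these coordinates the Jacobian of $\Psi$ with respect to $y$, $(d,b)$ and $\alpha-Az$ is block triangular. By Lemma 5 its diagonal blocks are surjective at every zero of $\Psi$. The parametric Sard theorem and Theorem A.1 now show that, for generic $(\alpha,\beta,\gamma)$, each of the finitely many maps $\Psi(\,\cdot\,;\alpha,\beta,\gamma)$ has $0$ as a regular value.

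(1) A minimizer whose basic multiplier has support $J$ equals $v_J$, so $S(z)$ is finite. Let $J_i$ be the support chosen for $v^i$. Then $z$ is a zero of the map $\Psi$ for $\Pi=(J_i,E_i)_{i=0}^k$ and $I_0=I(z)$. This map has $m+k+\sum|E_i|+|I(z)|$ components and $n+m$ variables, which gives (3.2).

(2) On the null space of $B_{J_i}$ the matrix $H$ is positive semidefinite by optimality, and nonsingular because (2.3) is. So all $v^i$ are nondegenerate. By Lemma 3, the feasible set is given near $z$ by

$$y=v_{J_0},\qquad h_{J_i}\ge h_{J_0}\quad(1\le i\le k),\qquad(\alpha-Az)_{I(z)}\ge0.$$

The gradients of these constraints are the rows of $D_z\Psi$, hence independent.

(3) The last sentence follows from the description in (2), since $v_{J_0}$ is linear in $(d,b)$. For density, let $X$ be the set of all $(z,\alpha,\beta,\gamma)$ with $z$ feasible. Let $Y\subseteq X$ be the subset where the left side of (3.2) is zero. By Theorem A.3 it suffices to show that $Y$ is dense in $X$.

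We work in the coordinates above. The slack $\alpha-Az$ can be made positive independently of the other coordinates. Let $y\in S_\theta$ and replace $d$ by $d+\varepsilon\nabla h(y)$ with small $\varepsilon>0$. By Lemma 2 this makes $y$ the only minimizer.

By Lemma 5, the pairs $(d',b')$ that realize a pattern with $k+\sum|E_i|>0$ form a null set. Approach the new $(d,b)$ by pairs outside this set with $b'\ge b$. The corresponding polytopes contain $y$ and are uniformly bounded, so their minimizers converge to $y$. Letting $\varepsilon\to0$ proves density. □

**Remark 1.** The exceptional sets in this proof are semialgebraic in all the data. By Fubini's theorem and Theorem A.1, the conclusions therefore hold generically among all linear ECOP, and also within the Minty subclass $C^2=0$. For positive definite $H$ we have $k=0$, and (3.2) reduces to inequality (5.4) of [3]. Part (3) extends the dimension statement of [3, Theorem 3] to indefinite $C^3$.

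**Example 1.** Let $m=n$ and $p=0$, let $K$ be a fixed simplex, and let $h(v)=x^Tv-\|v\|^2$. When $x/2$ is the circumcentre of $K$, all $n+1$ vertices are nondegenerate minimizers. The equations $y=v_{J_0}$, $h_{J_i}=h_{J_0}$ have a nonsingular Jacobian in $z$. So $|S(z)|=n+1$ occurs for all nearby problems.

## 4. Upper Bounds for Bilinear ECOP

Once $x$ enters the matrices, the pair $(H,B)$ can leave $\mathcal G$. The following example shows what then happens.

**Example 2.** Let $K\subset\mathbb R^3$ be any polytope whose six facets are close to those of a cube. Let $s_i,s_i'$ be the slacks of opposite facets. A polynomial

$$a_0+a_1s_1s_1'+a_2s_2s_2'+a_3s_3s_3',\qquad a_1,a_2,a_3>0,$$

is minimized over $K$ exactly at the eight vertices. These polynomials form a four dimensional subset of the ten dimensional space of quadratic polynomials. So an eightfold tie costs six conditions instead of seven, however the facets are perturbed. This reflects the Cayley–Bacharach relation for the eight intersection points of three quadrics (see [6]).

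We now bound the savings that such relations can produce. Let $S_\theta$ be finite, and fix a multiplier $\lambda(v)$ for each $v\in S_\theta$. For nonempty $T\subseteq S_\theta$, let $V_T$ and $W_T$ be the spaces of functions on $T$ obtained by evaluating $V$ and $W$ at $(v,\lambda(v))$. Put

$$r_1(T)=\dim V_T,\qquad r_2(T)=\dim W_T.$$

Let $\operatorname{pt}(i)$ be the number of partitions of the integer $i$, with $\operatorname{pt}(0)=1$.

**Lemma 6.** *In this situation the following statements hold.*

1. $|T|\le\operatorname{pt}(0)+\dots+\operatorname{pt}(r_2(T)-1)$.
2. *If $|T|\le7$, then $r_2(T)=|T|$.*
3. *If $q=m+1$ and $K_\theta$ is bounded, then $|T|\le\kappa(r_2(T)-1)$.*

*Proof.* All three statements are clear for $|T|=1$. If $|T|\ge2$, Lemma 2 gives a *splitting index* $j$, for which the functions $\lambda_j$ and $s_j$ have nonempty supports in $T$. These supports are disjoint by complementarity.

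Let $g$ be either of the two functions, and let $T'$ be its support. The restriction map $W_T\to W_{T\setminus T'}$ is surjective. Its kernel contains $gV_T$, which has dimension $r_1(T')$. Hence

$$r_2(T)\ge r_2(T\setminus T')+r_1(T'). \tag{4.1}$$

(1) Let $P(w,r)$ be the total number of partitions of the integers $0,\dots,w-1$ into parts smaller than $r$. It is nondecreasing in both arguments. We prove $|T|\le P(w,r)$ for $w=r_2(T)$ and $r=r_1(T)$, by induction on $|T|$.

Take $g=\lambda_j$ and put $\rho=r_1(T')$. The function $s_j\in V_T$ is nonzero and vanishes on $T'$, so $1\le\rho<r$. By induction and (4.1),

$$|T|=|T'|+|T\setminus T'|\le P(w,\rho)+P(w-\rho,r).$$

Among the partitions counted by $P(w,r)$, exactly $P(w-\rho,r)$ have a part equal to $\rho$. Those counted by $P(w,\rho)$ have no such part. So the right side is at most $P(w,r)$.

(2) Suppose that $\mu\in\mathbb R^T$ is nonzero and orthogonal to $W_T$. Replace $T$ by the support of $\mu$, which has at least two points because $1\in W$. For a splitting index $j$, the vectors $\mu\lambda_j$ and $\mu s_j$ are nonzero and orthogonal to $V_T$. Thus they are affine dependences, and their supports are disjoint. No three points of $T$ are collinear, so each support has at least four points. Hence $|T|\ge8$.

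(3) A bounded polyhedron given by $m+1$ inequalities in $\mathbb R^m$ and containing two points is an $m$-simplex. In (2.2), take for $v'$ the vertex opposite facet $j$. This shows that $\lambda_j(v)$ is an affine function of $v\in S_\theta$. Thus both $s_j$ and $\lambda_j$ belong to $V_T$.

Let $g$ be the one with the smaller support, so that $|T'|\le|T|/2$. The restriction map $V_T\to V_{T\setminus T'}$ is surjective and has $g$ in its kernel. By induction, for every nonempty $T$,

$$r_1(T)\ge1+\lceil\log_2|T|\rceil.$$

Let $\omega(N)$ be the number of integers in $[0,N)$ with at most two binary ones. A second induction, using (4.1) and Lemma B.1, gives

$$r_2(T)\ge\omega(|T|-|T'|)+1+\lceil\log_2|T'|\rceil\ge\omega(|T|).$$

Finally, $\omega(N)\le w$ is equivalent to $N\le\kappa(w-1)$. □

**Remark 2.** For subsets of $\{0,1\}^m$, the bound $\omega$ on the rank of quadratic polynomials is known; see Wei [12] and Keevash and Sudakov [9]. It is a bound of Eisenbud–Green–Harris type [6]. Abedelfatah [1] proved such bounds for complete intersections whose equations split into linear factors. Part (3) adapts these ideas, with the complementarity relations as the split equations. For general polytopes, $W$ need not contain the products $\lambda_i\lambda_j$, and this is why part (1) needs a different count.

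**Lemma 7.** *Let $\Theta'\subseteq\Theta$ be semialgebraic. Suppose that for every $\theta\in\Theta'$ the set $S_\theta$ is finite and has at least $N$ elements. Suppose also that $r_2(T)\ge n+2$ for all its $N$-element subsets $T$ and all choices of multipliers. Then a generic bilinear ECOP has no feasible point $z$ with $\theta(z)\in\Theta'$.*

*Proof.* We may assume $\Theta'\neq\emptyset$. By Theorem A.2, on some submanifold of $\Theta'$ of dimension $\dim\Theta'$ we can choose a set $T$ of $N$ distinct minimizers, and their multipliers, as $C^1$ functions of $\theta$. Their objective values agree. By Lemma 1, $g_\delta$ is constant on $T$ for every tangent vector $\delta$. This imposes $r_2(T)-1\ge n+1$ independent conditions on $\delta$, so

$$\dim\Theta'\le\dim\Theta-n-1.$$

Since the sets $S_\theta$ are finite, the set $X=\{(x,y,\theta):\theta\in\Theta',\ y\in S_\theta\}$ has dimension less than $\dim\Theta$.

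In place of $C^2$ and $C^3$, use $H$, $L$ and the skew part of $C^3$ as coordinates on the problem space. Fix all coefficients except $\theta_0:=(H(0),\gamma,B^2(0),\beta)\in\Theta$. Then $\theta(z)=\theta_0+\Delta(z)$ for a fixed polynomial map $\Delta$.

If some feasible $z$ has $\theta(z)\in\Theta'$, then $\theta_0$ lies in the image of $X$ under $(z,\theta)\mapsto\theta-\Delta(z)$. This image is a null set. Fubini's theorem and Theorem A.1 complete the proof. □

**Theorem 2.** *For a generic bilinear ECOP, every feasible point $z$ at which $S(z)$ is finite satisfies:*

1. $|S(z)|\le\operatorname{pt}(0)+\dots+\operatorname{pt}(n)$;
2. $|S(z)|\le n+1$ *if $n\le5$;*
3. $|S(z)|\le\kappa(n)$ *if $q=m+1$ and $K(x)$ is bounded.*

*Proof.* In each case let $N$ be the asserted bound plus one. Let $\Theta'$ be the semialgebraic set of all $\theta$ with $N\le|S_\theta|<\infty$, requiring in case (3) that $K_\theta$ be bounded. The corresponding part of Lemma 6 gives $r_2(T)\ge n+2$ for every $N$-element subset $T$. Now apply Lemma 7. □

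**Remark 3.** Finiteness has to be assumed in Theorem 2. Take $n=m=1$, $K=[-1,1]$ and $\phi=(v-y)((1-x)y+xv)$. Every nearby problem has a point $z$ near $0$ with $C^3(x)=0$ and $C^1x+C^2(x)y+\gamma=0$. At that point $S(z)=K(x)$.

## 5. Stable Problems with Many Active Indices

It remains to show that $\kappa(n)$ is attained. Write

$$n=\binom{k+1}{2}+\ell+1,\qquad0\le\ell\le k,$$

so that $\kappa(n)=2^k+2^\ell$ (see Appendix B). Throughout this section, $m=2k+1$ and $q=m+1$. The construction places a cube of dimension $k+1$ inside a simplex, and uses two of its faces.

**Lemma 8.** *There is a submanifold $\Sigma\subset\Theta$ of codimension $n$ such that, for every $\theta\in\Sigma$, the set $K_\theta$ is a simplex and $S_\theta$ consists of exactly $\kappa(n)$ nondegenerate minimizers.*

*Proof.* Put $t=k+1$, so that $q=2t$. Let $(B,b)$ range over an open set on which $K_\theta$ is a simplex, and denote the barycentric coordinates by $u=(u_1,\dots,u_t,u_1',\dots,u_t')$. Let $\eta(u)$ be their sum.

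A quadratic polynomial in $v$ is the restriction to $\{\eta=1\}$ of a unique quadratic form in $u$. Thus, for each $(B,b)$, the pairs $(H,d)$ correspond bijectively to the quadratic forms on $\mathbb R^{2t}$ modulo $\eta^2$. This correspondence depends smoothly on $(B,b)$, so it suffices to construct the submanifold in that quotient space.

Let $R_0$ be a positive semidefinite form whose kernel is the $(t+1)$-dimensional space

$$Z=\{u: u_1+u_1'=\dots=u_t+u_t'\}.$$

Consider the forms

$$M=R+\sum_{i=1}^ta_i\,u_iu_i'+\sum_{i=\ell+1}^ka_i'\,u_tu_i, \tag{5.1}$$

where $R$ is positive semidefinite of rank $t-1$ and close to $R_0$, and all $a_i,a_i'$ are close to $1$.

*The codimension.* The admissible $R$ form a manifold whose tangent space at $R_0$ consists of the forms vanishing on $Z$. Its codimension is therefore $\binom{t+2}{2}$. On $Z$ use the coordinates $u_1,\dots,u_t$ and $\tau=u_i+u_i'$. The restrictions to $Z$ of the products in (5.1) and of $\eta^2$ are

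$$u_i(\tau-u_i)\quad(1\le i\le t),\qquad u_tu_i\quad(\ell<i\le k),\qquad t^2\tau^2.$$

They are linearly independent. Hence (5.1), taken modulo $\eta^2$, is an immersion. Locally its image is a submanifold of codimension

$$\binom{t+2}{2}-1-t-(k-\ell)=\binom{k+1}{2}+\ell+1=n.$$

*The minimizers.* Every term of (5.1) is nonnegative on the simplex. Setting one coordinate of each pair $(u_i,u_i')$ to zero defines a $t$-dimensional subspace. It meets $Z$ transversally, in a line spanned by a vector with $t$ positive entries. The same is true with $\ker R$ in place of $Z$.

So exactly $2^t$ points of the simplex annihilate $R$ and all products $u_iu_i'$. The last sum in (5.1) vanishes at the $2^k$ of them with $u_t=0$. It also vanishes at the $2^\ell$ of them with $u_t>0$ and $u_{\ell+1}=\dots=u_k=0$, and at no others. This gives $2^k+2^\ell$ minimizers.

*Nondegeneracy.* Let $\bar u$ be one of these minimizers. The gradient of $R$ vanishes at $\bar u$. The partial derivative of $M$ is zero for each positive coordinate of $\bar u$. It is positive for each zero coordinate, because the partner of that coordinate is positive. So the multipliers of the active constraints are positive.

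On vectors supported in the support of $\bar u$ we have $M=R$, and there the kernel of $R$ is $\mathbb R\bar u$. Hence $M$ is positive definite on those vectors that also satisfy $\eta=0$. Finally, the active rows of a simplex are always independent. □

**Theorem 3.** *For every $n\ge1$, with $m,q$ as above and $p=0$, there is a nonempty open set of bilinear ECOP with the following property. Each problem in the set has a strict local minimizer $z$ at which $K(x)$ is a simplex and $S(z)$ consists of exactly $\kappa(n)$ nondegenerate lower level minimizers.*

*Proof.* Put $N=\kappa(n)$. Fix $\bar\theta\in\Sigma$, and let $J_0,\dots,J_{N-1}$ be the active sets of its minimizers. By Lemma 3, for $\theta\in\Sigma$ near $\bar\theta$ the minimizers are exactly the $N$ points $v_{J_i}(\theta)$.

Choose $\delta_1,\dots,\delta_n\in\Theta$ spanning a complement of the tangent space $T_{\bar\theta}\Sigma$. Define the constraints of a reference problem $\bar P$ by

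$$L\equiv0,\qquad \theta_{\bar P}(z)=\bar\theta+\sum_{l=1}^nx_l\delta_l.$$

For a problem $P$ near $\bar P$, consider the equation

$$\theta_P\big(x,v_{J_0}(\theta)\big)=\theta$$

in the unknowns $(x,\theta)\in\mathbb R^n\times\Sigma$. For $P=\bar P$ it has the solution $(0,\bar\theta)$, with nonsingular Jacobian. The implicit function theorem gives a solution depending continuously on $P$. The point $z_P=(x,v_{J_0}(\theta))$ is feasible for $P$, and $S(z_P)=S_\theta$ has the asserted form.

We still have to choose the objective. By Lemma 3, all feasible points near $z_P$ satisfy $G_0=0$ and $G_i\ge0$, where

$$G_0(z)=y-v_{J_0}(\theta_P(z)),\qquad G_i(z)=(h_{J_i}-h_{J_0})(\theta_P(z))\quad(1\le i<N).$$

The differentials $D(h_{J_i}-h_{J_0})(\bar\theta)$ vanish on $T_{\bar\theta}\Sigma$. By Lemma 4 they span a space of dimension $r_2(S_{\bar\theta})-1$. This dimension is at least $n$, by Lemma 6(3) and $N>\kappa(n-1)$.

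Hence, for $\bar P$, the vectors $c_i:=\nabla_xG_i(z_{\bar P})$ span $\mathbb R^n$. Also $\nabla_yG_i=0$ for $i\ge1$. Give $\bar P$ the objective $f(z)=\sum_ic_i^Tx$. Then, with derivatives taken at $z_{\bar P}$, the system

$$DG_0\,\Delta z=0,\qquad DG_i\,\Delta z\ge0\quad(1\le i<N),\qquad f(\Delta z)\le0$$

forces $\Delta x=0$, and then $\Delta y=0$.

By compactness of the unit sphere, the corresponding system at $z_P$ has only the zero solution for all $P$ near $\bar P$. If $z_P$ were not a strict local minimizer, a limit of normalized differences of feasible points would be a nonzero solution. □

**Remark 4.** The directions $\delta_l$ can be chosen with $\delta B=0$ and $\delta b=0$. The reference problem is then a bilevel program over a fixed simplex.

None of its constraints $G_i\ge0$ is redundant. The squared distance from the line through $v_{J_0}$ and $v_{J_i}$ equals some $g_\delta$ plus a constant. Reducing $\delta$ modulo $T_{\bar\theta}\Sigma$ gives a direction $\Delta x$ with $c_i^T\Delta x=0$. By Lemma 2, it satisfies $c_l^T\Delta x>0$ for all $l\ne i$. So the linearized feasible cone has dimension $n$ and $\kappa(n)-1$ facets, in contrast to Theorem 1(2).

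Let $N(n)$ be the largest $N$ such that, for some $m,p,q$, there is a nonempty open set of bilinear ECOP each having a feasible point with $N\le|S(z)|<\infty$. Let $N_\triangle(n)$ be defined in the same way, but with $q=m+1$ and $K(x)$ bounded at that point.

**Corollary 1.** *For every $n\ge1$,*

$$2^{\sqrt{2n}-3/2}<\kappa(n)=N_\triangle(n)\le N(n)\le(n+1)\,e^{\pi\sqrt{2n/3}}.$$

*Moreover, $N(n)=n+1$ if and only if $n\le5$.*

*Proof.* A generic set meets every nonempty open set. Combine Theorems 2 and 3 with (B.1) and the estimate $\operatorname{pt}(i)\le e^{\pi\sqrt{2i/3}}$ [2, Theorem 14.5]. Note that $\kappa(n)=n+1$ for $n\le5$, and $\kappa(n)>n+1$ for $n\ge6$. □

**Conclusion.** For linear ECOP, convexity of the lower level is not needed for the generic count of active constraints, nor, in the bounded case, for the dimension of the feasible set. For bilinear ECOP the usual count fails from six upper level variables on, and it does so at stable local minimizers with nondegenerate lower level solutions. The largest finite number of active indices is $\kappa(n)$ over simplices and $2^{\Theta(\sqrt n)}$ in general. We have not determined the constant in the exponent for general polyhedra, and we do not know whether $N(n)=\kappa(n)$ for all $n$.

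## Appendix A

We use the following facts from [4]. Sets defined by first order formulas in polynomial inequalities are semialgebraic.

**Theorem A.1.** *For a semialgebraic subset of $\mathbb R^r$, the following are equivalent: it has empty interior; it has measure zero; its dimension is less than $r$. In that case the complement of its closure is generic. A semialgebraic map does not increase dimension, and it preserves dimension if its fibres are finite.*

**Theorem A.2** (selection and stratification). *Let $X\subseteq\mathbb R^r\times\mathbb R^{r'}$ be nonempty and semialgebraic, with projection $Y\subseteq\mathbb R^r$. Then there are a $C^1$ submanifold $Y'\subseteq Y$ of dimension $\dim Y$ and a $C^1$ map on $Y'$ whose graph lies in $X$.*

**Theorem A.3.** *Let $Y$ be a dense semialgebraic subset of a semialgebraic set $X$, and let $\pi:X\to\mathbb R^r$ be continuous and semialgebraic. Then $Y\cap\pi^{-1}(a)$ is dense in $\pi^{-1}(a)$ for generic $a$.*

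The last statement follows from Hardt's triviality theorem [4, Theorem 9.3.2]. Over each open cell of a suitable finite partition of $\mathbb R^r$, the pair $(X,Y)$ is a product.

## Appendix B

Call a nonnegative integer *sparse* if it has at most two binary ones. The sparse integers in $(2^k,2^{k+1}]$ are $2^k+2^\ell$ for $0\le\ell\le k$. Hence $\kappa(n)=2^k+2^\ell$ for $n=\binom{k+1}{2}+\ell+1$. Since $k^2<2n<(k+\tfrac32)^2$, we obtain

$$2^{\sqrt{2n}-3/2}<\kappa(n)<2^{\sqrt{2n}+1}. \tag{B.1}$$

**Lemma B.1.** *For integers $1\le M\le N$ we have $\omega(N+M)\le\omega(N)+1+\lceil\log_2M\rceil$.*

*Proof.* Put $e=\lceil\log_2M\rceil$ and let $2^k\le N<2^{k+1}$. We must show that the interval $[N,N+M)$ contains at most $e+1$ sparse integers. It lies in the union of the two blocks $[2^k,2^{k+1})$ and $[2^{k+1},2^{k+2})$. Within a block, the offsets of the sparse integers from the left endpoint are $0,1,2,4,\dots$.

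Suppose first that the $t$ sparse integers of the interval lie in one block. If $t\ge2$, the largest and smallest differ by at least $2^{t-2}$. So $2^{t-2}<M\le2^e$, and $t\le e+1$.

Otherwise the interval contains $2^{k+1}$, which forces $N>2^k$. Its smallest sparse integer is then $2^k+2^i$ with $0\le i<k$, and it has $k-i$ sparse integers in the lower block. Since $M>2^k-2^i\ge2^{k-1}$, we have $e\ge k$.

If $e=k$, then $N+M\le2^{k+1}+2^i$, so the upper block contributes at most $i+1$ sparse integers. If $e>k$, then $N+M\le2N\le2^{k+1}+2^{i+1}$, so it contributes at most $i+2$. In both cases the total is at most $e+1$. □
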